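# The Minimax Gap in Decision Trees with Fixed Costs and Interval Probabilities

Claude

*Autonomous unpublished manuscript*

We study decision trees in which every selected alternative carries a nonnegative fixed cost that is paid in advance, losses are positive, and each failure probability ranges independently over an interval. The fixed costs can destroy the saddle point that such trees otherwise have. We determine how far the min-max value can then exceed the max-min value. For trees of any size and depth, the ratio is at most $e/(e-1)$, and this constant is best possible.

Suppose further that every branch probability is known to within a factor $1+\delta$, where $\delta\le 1/2$, and that no path has more than $H$ decision-points. If $H\le\delta^{-a}$ for a fixed $a<1$, the worst ratio is $1+\Theta(\delta\sqrt H\ln(1/\delta))$, with no limit on the number of event-points. With no limit on $H$ either, it lies between $1+\Omega(\sqrt\delta)$ and $1+O(\sqrt{\delta\ln(1/\delta)})$. The same ratio measures both the value of randomized strategies and the gap of a compact linear programming relaxation.

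*Subject classifications:* Decision analysis: risk, theory. Programming: integer. Games: two-person zero-sum.

## 1 Introduction

This paper concerns the choice of protective alternatives in a decision tree whose probabilities are imprecise. We use the model of Sherali, Dalkiran, and Glickman (2008). At an *event-point*, a safety feature fails or succeeds. At a *decision-point*, the planner selects an alternative. Each leaf carries a loss. The planner minimizes the expected loss plus the fixed costs of the selected alternatives. These costs are not weighted by probabilities: a response that has been prepared is paid for even if it is never needed.

In their Remark 3, Sherali et al. let the probabilities vary uncontrollably over intervals and propose, without analyzing it, to minimize the worst-case objective. Call the resulting value $\overline V$. Let $\underline V$ be the worst-case value for a planner who is told the probabilities before choosing. We ask how large $\overline V/\underline V$ can be.

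For a small illustration, let one safety feature fail with probability $p\in[1/4,3/4]$. Success leads to a loss of 2. Failure leads to a loss of 3, unless a response costing 1 has been prepared, in which case the loss is 1. The two strategies have objective values $2+p$ and $3-p$. Hence $\overline V=2.75$, whereas $\underline V=2.5$.

Such discrepancies might be expected to compound along the tree. We show that the ratio never exceeds $e/(e-1)\approx1.582$, and that it tends to one as the intervals shrink, uniformly over all trees. The uniformity does not follow from a perturbation argument. If each branch probability is known to within a factor $1+\delta$, the probability of a path with $n$ events is known only to within $(1+\delta)^n$.

Iyengar (2005) and Nilim and El Ghaoui (2005) develop robust dynamic programming under independent uncertainty sets. Their recursion gives $\overline V=\underline V$ when the fixed costs vanish. Delage et al. (2019) identify when an ambiguity-averse planner can gain by randomizing. Delage and Saif (2022) bound this gain, for mixed-integer problems, by the gap of a continuous relaxation. In our model that gap is $\overline V-\underline V$ itself, so its size is left undetermined.

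The constant $e/(e-1)$ is familiar from rent-or-buy problems (Karlin et al. 1994). Skutella (1998) rounds time-cost tradeoff problems at a threshold, and Hoogeveen et al. (2003) obtain $e/(e-1)$ by threshold rounding for makespan plus rejection penalties. These are the closest precedents for Section 3, which borrows the random threshold and uses a tight example of the same kind. The choices in those problems are not nested. Section 3 adds that nesting causes no further loss. We know of no precedent for the bounds of Sections 4 and 5.

Section 2 sets up the model, and Section 3 treats arbitrary intervals. Sections 4 and 5 give upper and lower bounds for narrow intervals. Section 6 closes with the questions that remain.

## 2 Model Formulation and Preliminary Analysis

The tree is finite and has root 0. We use the following notation.

- $I_e$, $K$, $\mathcal L$: the event-points, decision-points, and leaves.
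- $i'$, $i''$: the failure and success children of $i\in I_e$, which occur with probabilities $p_i$ and $1-p_i$.
- $\Omega=\prod_i[p_i^l,p_i^u]$, where $0<p_i^l\le p_i^u<1$.
- $J_k$: the alternatives at $k\in K$. Alternative $d$ costs $c_d\ge0$ and leads to node $\langle d\rangle$.
- $d(v)$: the last alternative on the path to node $v$. If there is none, $\phi_{d(v)}\equiv1$ below.
- $\pi_v(p)$: the product of the event probabilities on the path to $v$.
- $l_j>0$: the loss at leaf $j$.

A *strategy* is a binary point of
$$\Lambda=\Big\{\phi\ge0:\ \sum_{d\in J_k}\phi_d=\phi_{d(k)},\ \forall k\in K\Big\}.$$
The set $\Lambda$ is a polytope with binary extreme points (Sherali et al. 2008, Proposition 4), so its other points represent randomized strategies. Define
$$f(\phi,p)=\sum_dc_d\phi_d+\sum_{j\in\mathcal L}l_j\pi_j(p)\phi_{d(j)},$$
$$\overline V=\min_{\phi\in\Lambda\text{ binary}}\ \max_{p\in\Omega}f(\phi,p),\qquad \underline V=\max_{p\in\Omega}\ \min_{\phi\in\Lambda\text{ binary}}f(\phi,p).$$
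The second sum in $f$ is the *risk*.

An instance has *width at most* $\delta$ if
$$p_i^u\le(1+\delta)p_i^l\quad\text{and}\quad1-p_i^l\le(1+\delta)(1-p_i^u),\qquad\forall i\in I_e.$$
Its *decision depth* is the largest number of decision-points on a path. Let $\gamma(\delta,H)$ be the supremum of $\overline V/\underline V$ over instances of width at most $\delta$ and decision depth at most $H$, where $H=\infty$ is allowed.

**Remark 1.** Interval losses may be fixed at their upper bounds in both problems. Also, adding a constant to every loss adds that constant to both values. We may therefore use zero losses in examples that bound a supremum from below. □

### 2.1 A Randomized Saddle Point

**Proposition 1.** There exist $\phi^*\in\Lambda$ and $p^*\in\Omega$ such that
$$\max_{p\in\Omega}f(\phi^*,p)=\underline V=\min_{\phi\in\Lambda}f(\phi,p^*).$$

**Proof.** We use the sequence form (von Stengel 1996). The vectors $\pi(p)$, $p\in\Omega$, form the polytope defined by $\pi_0=1$, by $\pi_{\langle d\rangle}=\pi_k$ for $d\in J_k$, and by
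$$\pi_{i'}+\pi_{i''}=\pi_i,\qquad p_i^l\pi_i\le\pi_{i'}\le p_i^u\pi_i .$$
The objective is affine in $\phi$ and in $\pi$ separately, and its minimum over $\Lambda$ is attained at a binary point. The minimax theorem gives the result. □

Write
$$\rho_i(t_1,t_2)=\max\{pt_1+(1-p)t_2:\ p_i^l\le p\le p_i^u\}.$$
This function is nondecreasing and positively homogeneous.

Call an alternative $d$ *used* if $\phi_d^*>0$, and a node $v$ *reached* if $\phi^*_{d(v)}>0$. At reached nodes, the worst-case conditional risk of $\phi^*$ is
$$T_j=l_j,\qquad T_i=\rho_i(T_{i'},T_{i''}),\qquad T_k=\sum_{d\in J_k\text{ used}}\frac{\phi_d^*}{\phi^*_{d(k)}}T_{\langle d\rangle}.$$
With $\pi_v=\pi_v(p^*)$, the least contribution of a subtree to $f(\cdot,p^*)$ is
$$G_j=\pi_jl_j,\qquad G_i=G_{i'}+G_{i''},\qquad G_k=\min_{d\in J_k}\{c_d+G_{\langle d\rangle}\}.$$
Thus
$$\underline V=G_0=\sum_dc_d\phi_d^*+T_0.\tag{1}$$

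**Proposition 2.**

(a) At each reached event-point $i$, $\pi_iT_i=\pi_{i'}T_{i'}+\pi_{i''}T_{i''}$.

(b) For each used $d\in J_k$, $G_k=c_d+G_{\langle d\rangle}$.

(c) At each reached node $v$, $\pi_vT_v\le G_v$.

**Proof.** Telescoping over the reached nodes gives
$$\sum_dc_d\phi_d^*+T_0-f(\phi^*,p^*)=\sum_i\phi^*_{d(i)}\big(\pi_iT_i-\pi_{i'}T_{i'}-\pi_{i''}T_{i''}\big),$$
$$f(\phi^*,p^*)-G_0=\sum_k\sum_{d\in J_k}\phi_d^*\big(c_d+G_{\langle d\rangle}-G_k\big).$$
Both left sides vanish and every summand is nonnegative. This proves (a) and (b). Part (c) follows from them by induction from the leaves. □

**Remark 2.** The value $\underline V$ is given by a linear program of size linear in the tree. Minimize $\sum_dc_d\phi_d+y_0$ subject to $\phi\in\Lambda$ and
$$y_j=l_j\phi_{d(j)},\qquad y_k=\sum_{d\in J_k}y_{\langle d\rangle},\qquad y_i\ge py_{i'}+(1-p)y_{i''}\ \text{ for }p\in\{p_i^l,p_i^u\}.$$
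Requiring $\phi$ to be binary gives $\overline V$. Hence $\overline V/\underline V$ is also the integrality gap of this program. □

### 2.2 Cost Curves and Their Smoothing

For $t>0$, let $C_v(t)$ be the least fixed cost of a strategy for the subtree at $v$ whose worst-case conditional risk is at most $t$. Set $C_v(t)=\infty$ if there is none. This function is nonincreasing, and
$$\overline V=\min_t\{C_0(t)+t\}.\tag{2}$$
Given $q\ge1$, let $\alpha$ be a random variable with $\Pr(\alpha>x)=x^{-q}$ for $x\ge1$. Define
$$\hat C_v(t)=\mathbb E\,C_v(\alpha t).$$

**Proposition 3.** The functions $\hat C_v$ are nonincreasing and satisfy the following.

(a) $\hat C_j(t)=0$ for $j\in\mathcal L$ and $t\ge l_j$.

(b) $\hat C_k(t)\le c_d+\hat C_{\langle d\rangle}(t)$ for $d\in J_k$.

(c) $\hat C_i(\rho_i(t_1,t_2))\le\hat C_{i'}(t_1)+\hat C_{i''}(t_2)$ for $i\in I_e$.

(d) $\hat C_v(t)\le\mathbb E\,\hat C_v(tX)$ for every positive, finitely valued random variable $X$ with $\mathbb EX^q\le1$.

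**Proof.** Parts (a)–(c) hold for $C$ by definition. They pass to $\hat C$ because $\alpha\ge1$ and $\rho_i$ is homogeneous.

For (d), take $X$ independent of $\alpha$. For every $x>0$, concavity gives
$$\Pr(\alpha tX>x)=\mathbb E\min\{1,(t/x)^qX^q\}\le\min\{1,(t/x)^q\}=\Pr(\alpha t>x).$$
Since $C_v$ is nonincreasing, (d) follows. □

## 3 Intervals of Arbitrary Width

When $q=1$, Proposition 3(d) makes every smoothed curve convex. A single smoothing therefore accounts for the randomization at all decision-points together.

**Proposition 4. (Main Result for Arbitrary Intervals)** Every instance satisfies
$$\underline V\le\overline V\le\frac e{e-1}\,\underline V.$$
The constant cannot be lowered, even for decision depth one.

**Proof.** The first inequality is weak duality. For the second, take $q=1$. Let $\bar c_v$ be the expected fixed cost of $\phi^*$ within the subtree at a reached node $v$, given that the alternatives leading to $v$ are selected.

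We claim that $\hat C_v(T_v)\le\bar c_v$. At leaves and event-points, this follows inductively from Proposition 3(a) and (c). At a decision-point, parts (d) and (b) give
$$\hat C_k(T_k)\le\sum_{d\in J_k\text{ used}}\frac{\phi_d^*}{\phi^*_{d(k)}}\big[c_d+\hat C_{\langle d\rangle}(T_{\langle d\rangle})\big]\le\bar c_k.$$
Since $T_0\le\overline V$, equations (1) and (2) now yield
$$\underline V\ge T_0+\hat C_0(T_0)\ge T_0+\int_{T_0}^{\overline V}(\overline V-t)\frac{T_0}{t^2}\,dt=\overline V-T_0\ln\frac{\overline V}{T_0}\ge\Big(1-\frac1e\Big)\overline V.$$

For tightness, take a binary event tree with $n$ terminals and all intervals equal to $[\epsilon,1-\epsilon]$. Terminal $k$ is a decision-point. There, the planner either pays $1/n$ and loses nothing, or pays nothing and loses $k/n$.

Any one terminal can be given probability at least $(1-\epsilon)^n$. If $k$ is the largest index at which a strategy does not pay, with $k=0$ if there is none, then its worst-case objective is at least
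$$\frac{n-k}n+(1-\epsilon)^n\frac kn\ge(1-\epsilon)^n.$$
On the other hand, paying at terminal $k$ with probability $\max\{0,1-n/(ek)\}$ keeps the risk at most $1/e$. The expected fixed cost tends to $\int_{1/e}^1(1-1/(ex))\,dx=1-2/e$. Letting $\epsilon\to0$ and then $n\to\infty$ completes the proof. □

## 4 Narrow Intervals: Upper Bounds

For narrow intervals we take $q$ large. Smoothing is then cheap, but Proposition 3(d) removes only small fluctuations efficiently. We therefore carry larger fluctuations toward the root as lotteries, until averaging at event-points has made them small.

Throughout this section the width is at most $\delta$, and
$$q=1/\delta,\qquad\theta=512\delta,\qquad g=\delta^2,\qquad\eta=(1+\theta)(2/g^2)^\theta-1.$$
As $\delta\to0$, we have $\eta=O(\delta\ln(1/\delta))$. We assume that $\delta$ is small enough that $\theta\le\eta\le1/25$.

### 4.1 Lotteries over Risk Targets

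For $x\ge0$, define
$$\varphi(x)=\begin{cases}(1+(x-1)/g)^{\theta},&x\ge1,\\(1+(1-x)/g)^{-\theta},&x\le1,\end{cases}\qquad\ell(x)=\int_1^x\varphi(u)\,du.$$
The function $\ell$ is increasing and convex, and $\ell(x)\ge x-1$.

Call a positive, finitely valued random variable $X$ *acceptable* if $\mathbb E\ell(X)\le0$. This is a condition of Orlicz type, as in Haezendonck and Goovaerts (1982). Define
$$A_v(t)=\inf\{\mathbb E\,\hat C_v(tX):\ X\text{ acceptable}\}.$$
An acceptable $X$ has $\mathbb EX\le1$, and $\mathbb E\alpha=1/(1-\delta)\le1+2\delta$. Averaging the inequality $\overline V\le C_0(\alpha tX)+\alpha tX$ therefore gives
$$\overline V\le A_0(t)+(1+2\delta)t.\tag{3}$$

The next result shows that the curves $A_v$ lose nothing at event-points. This is why the number of event-points does not enter our bounds.

**Proposition 5.** For every $i\in I_e$ and $t_1,t_2>0$,
$$A_i(\rho_i(t_1,t_2))\le A_{i'}(t_1)+A_{i''}(t_2).$$

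**Proof.** *Step 1: Reduced lotteries.* Call $X$ *reduced* if $Z=\ell(X)$ has mean zero and is either identically zero or two-valued with one value exceeding $g/2$ in absolute value. We show that reduced lotteries suffice in the definition of $A_v(t)$.

Optimizing the probabilities on a given finite support is a linear program over a simplex with one further inequality. An extreme solution is either a single point $x\le1$, which may be raised to 1, or a two-point lottery with $\mathbb E\ell(X)=0$.

Suppose that both points satisfy $|\ell(x)|\le g/2$. Then both lie in $[1-g,1+g]$, because $\varphi\ge1/2$ on that interval. On the same interval,
$$|\ln\varphi(x)|\ge\frac{\theta|x-1|}{2g}\ge2q|x-1|\ge(q-1)|\ln x|.$$
Thus $\varphi(x)-x^{q-1}$ has the sign of $x-1$ there, and integration gives $\ell(x)\ge(x^q-1)/q$. Consequently $\mathbb EX^q\le1$. By Proposition 3(d), we may replace $X$ by the constant 1.

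Each value of a two-valued, mean-zero $Z$ contributes exactly half of $\mathbb E|Z|$. Hence every reduced lottery satisfies
$$\mathbb E\frac{Z^2}{g+2|Z|}\ge\frac18\,\mathbb E|Z|.\tag{4}$$

*Step 2: The effect of the interval.* Take independent reduced lotteries $X_1,X_2$, and put
$$t=\rho_i(t_1,t_2),\qquad X=\rho_i(t_1X_1,t_2X_2)/t.$$
By Proposition 3(c), it suffices to show that $X$ is acceptable.

Let $\bar p$ attain $\rho_i(t_1,t_2)$, and set $a=\bar pt_1/t$ and $b=1-a$. Assume that $t_1\le t_2$; the other case is symmetric. For any admissible $p$,
$$pt_1X_1+(1-p)t_2X_2=t(aX_1+bX_2)+(p-\bar p)t_1(X_1-X_2)+(p-\bar p)(t_1-t_2)X_2.$$
The last term is nonpositive by the choice of $\bar p$. The width condition gives $|p-\bar p|\le2\delta\bar p(1-\bar p)$, and $t\le t_2$ gives $\bar p(1-\bar p)t_1\le abt$. Therefore
$$X\le aX_1+bX_2+2\delta ab|X_1-X_2|=\tilde aX_1+\tilde bX_2.\tag{5}$$
Here $(\tilde a,\tilde b)$ is obtained from $(a,b)$ by moving weight $2\delta ab$ to the larger of $X_1,X_2$. In particular, $\tilde a+\tilde b=1$ and $\tilde a\tilde b\ge ab/2$.

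*Step 3: The gain from averaging.* Direct calculation gives
$$\ell''(x)=\frac{\theta\varphi(x)}{g+|x-1|},\qquad(g+|x-1|)\varphi(x)=g+(1\pm\theta)|\ell(x)|,$$
where the sign is that of $x-1$. Hence $\ell''\ge\theta(\ell')^2/(2(g+|\ell|))$.

Fix a realization and write
$$Z_1=\ell(X_1),\quad Z_2=\ell(X_2),\quad D=Z_1-Z_2,\quad m=\max\{|Z_1|,|Z_2|\},\quad z=\frac\theta{2(g+m)}.$$
The preceding inequality says that $e^{-z\ell}$ is concave between $X_1$ and $X_2$. With $\psi(u)=\ln(\tilde ae^{-uZ_1}+\tilde be^{-uZ_2})$, inequality (5) therefore gives $\ell(X)\le-\psi(z)/z$.

For $0\le u\le z$ we have $u|D|\le\theta$, so
$$\psi''(u)\ge\tilde a\tilde bD^2e^{-u|D|}\ge abD^2/4.$$
By Taylor's theorem,
$$\ell(X)\le\tilde aZ_1+\tilde bZ_2-\frac{z\,abD^2}8=aZ_1+bZ_2+ab\Big[2\delta|D|-\frac{\theta D^2}{16(g+m)}\Big].\tag{6}$$

Now $m\le|Z_1|+|D|$ and $\mathbb E[D\mid Z_1]=Z_1$. For each $c>0$, the function $x\mapsto x^2/(c+|x|)$ is convex. Jensen's inequality conditional on $Z_1$, followed by (4), gives
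$$\mathbb E\frac{D^2}{g+m}\ge\mathbb E\frac{Z_1^2}{g+2|Z_1|}\ge\frac18\,\mathbb E|Z_1|.$$
The same holds with $Z_2$ in place of $Z_1$, so the left side is at least $\mathbb E|D|/16$. Taking expectations in (6),
$$\mathbb E\ell(X)\le ab\,(2\delta-\theta/256)\,\mathbb E|D|=0.\qquad\square$$

At decision-points, the curves permit almost exact mixing.

**Proposition 6.** Let $k\in K$. Let $(\mu_d)$ be a probability vector on a subset of $J_k$, and let $r_d>0$ satisfy $\sum_d\mu_d\max\{r_d,r_d^{1+\eta}\}\le1$. Then
$$A_k(t)\le\sum_d\mu_d\big[c_d+A_{\langle d\rangle}(r_dt)\big].$$

**Proof.** Put $\Phi(x)=\int_0^x\varphi(u)\,du$. Acceptability means that $\mathbb E\Phi(X)\le\Phi(1)$. By convexity, $\Phi(rx)\le r\Phi(x)$ for $r\le1$.

The ratio $\varphi(x)/\max\{1,x\}^\theta$ lies between $(g/2)^\theta$ and $g^{-\theta}$. Hence $\varphi(u)\ge(g^2/2)^\theta(u/x)^\theta\varphi(x)$ for $u\le x$. Integrating over $u$ gives $x\Phi'(x)\le(1+\eta)\Phi(x)$. It follows that $\Phi(rx)\le r^{1+\eta}\Phi(x)$ for $r\ge1$.

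Given acceptable lotteries $X_d$, the lottery that equals $r_dX_d$ with probability $\mu_d$ is therefore acceptable. Proposition 3(b) completes the proof. □

### 4.2 Rounding along the Saddle Point

It remains to control the loss caused by the exponent $1+\eta$. Large differences between alternatives are charged to a concave potential. Small differences are either charged once per decision-point or avoided by allowing the risk target some slack.

**Proposition 7.** Under the assumptions of this section,
$$\gamma(\delta,H)\le1+2\delta+25\eta\sqrt H\quad(H\ge1),\qquad\gamma(\delta,\infty)\le1+2\delta+10\sqrt\eta.$$

**Proof.** Fix $0<w\le1$ and put $\epsilon=24\eta/w$. Let $(\omega,\nu)$ be either $(0,\eta w)$ or $(w,0)$. Let $H_v$ be the decision depth of the subtree at $v$. We show by induction that, for every reached $v$ and every $t\in[T_v,(1+\omega)T_v]$,
$$A_v(t)\le(1+\nu H_v)G_v-(1-\omega)\pi_vt+\epsilon\sqrt{\pi_vtG_v}.\tag{7}$$

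At a leaf, the left side is zero and the right side is nonnegative.

At an event-point $i$, give the children the targets $(t/T_i)T_{i'}$ and $(t/T_i)T_{i''}$. Then (7) follows from Proposition 5, Proposition 2(a), and the Cauchy–Schwarz inequality.

At a decision-point $k$, write $G=G_k$ and $\pi=\pi_k$. If $t\in[T_{\langle d\rangle},(1+\omega)T_{\langle d\rangle}]$ for some used $d$, apply Proposition 6 to that alternative alone, with $r_d=1$. Proposition 2(b) then gives (7).

Suppose that there is no such $d$. Choose used alternatives $d_-,d_+$ with $T_{\langle d_-\rangle}\le T_k\le T_{\langle d_+\rangle}$. Since neither of their intervals contains $t$, we have $T_{\langle d_-\rangle}<t<T_{\langle d_+\rangle}$. Set
$$r_-=T_{\langle d_-\rangle}/t<1,\qquad r_+=(1+\omega)T_{\langle d_+\rangle}/t>1+\omega.$$
By Proposition 2, $\pi tr_+\le(1+\omega)G$.

Choose $\mu\in(0,1)$ with $(1-\mu)r_-+\mu r_+^{1+\eta}=1$. Let $r$ equal $r_+$ with probability $\mu$, and $r_-$ otherwise. Proposition 6 and the induction hypothesis give
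$$A_k(t)\le(1+\nu(H_k-1))G-(1-\omega)\pi t\,\mathbb Er+\epsilon\sqrt{\pi tG}\;\mathbb E\sqrt r.$$
We have $1-\mathbb Er=\mu r_+(r_+^\eta-1)\ge0$, and
$$1-\mathbb E\sqrt r=\tfrac12(1-\mathbb Er)+\tfrac12\mathbb E(\sqrt r-1)^2\ge\tfrac\mu2(\sqrt{r_+}-1)^2.$$
It therefore suffices to prove that
$$\pi t\mu r_+(r_+^\eta-1)\le\nu G+\tfrac12\epsilon\mu\sqrt{\pi tG}\,(\sqrt{r_+}-1)^2.\tag{8}$$

If $r_+<1+w$, then $\omega=0$, and the left side of (8) is at most $\eta wG=\nu G$.

If $r_+\ge1+w$, put $u=\sqrt{r_+}$. Then $u-1\ge wu/4$ and $u^{2\eta}-1\le2\eta(u-1)$. The left side of (8) is thus at most $(8\eta/w)\pi t\mu u(u-1)^2$. Since $\sqrt{\pi tG}\ge\pi tu/\sqrt2$ and $24/(2\sqrt2)>8$, inequality (8) holds again. This proves (7).

Combining (7) at $t=T_0$ with (1) and (3) gives
$$\overline V/\underline V\le1+2\delta+\omega+\nu H_0+24\eta/w.$$
For the first assertion, take $(\omega,\nu)=(0,\eta w)$ with $w=1/\sqrt H$. For the second, take $(\omega,\nu)=(w,0)$ with $w=5\sqrt\eta$. □

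## 5 Narrow Intervals: Lower Bounds

We now construct trees that exhibit both the factor $\sqrt H$ and a logarithmic factor. Fix $0<\delta\le1/2$ and an integer $H$ with $1\le H\le1/\delta$. Let $\kappa$ be the largest integer power of two not exceeding $2^{-18}\delta$.

Every event-point will have the interval $[1/2-\kappa,1/2+\kappa]$, so the width is at most $\delta$. All losses will lie in $[0,1]$. The *nominal* scenario sets every probability to $1/2$.

For a strategy on a subtree, let $R$ be its worst-case conditional risk. Its *excess* $Y$ is $R$ minus its nominal conditional risk. We first force every strategy to have a large excess, and we assign the fixed costs afterwards.

### 5.1 Stopped Random Walks

Consider a finite binary tree of event-points, with further subtrees attached at its terminals. Label each node by $M$, the number of failures minus the number of successes on the path to it. Call the event tree a *walk* if $|M|\le1/(2\kappa)$ throughout.

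Fix a strategy. Let $M$, $\tilde R$, and $\tilde Y$ be the label, worst-case risk, and excess at a terminal drawn under the nominal scenario. Put $\bar R=\mathbb E\tilde R$, and note that $\mathbb EM=0$.

**Proposition 8.** If $F$ is $\frac12$-Lipschitz on $[0,1]$, then at the root of a walk,
$$Y-F(R)\ge\mathbb E\tilde Y-F(\bar R)+\tfrac\kappa2\,\big|\mathbb E[M\tilde R]\big|.$$

**Proof.** For either choice of sign, $B=1\pm\kappa M$ is a nominal martingale with $B\ge1/2$. The probabilities $p_i=B_{i'}/(2B_i)$ lie within $\kappa$ of $1/2$, and they multiply the nominal probability of each terminal by $B$. Hence $R-\bar R\ge\kappa|\mathbb E[M\tilde R]|$.

Finally, $Y=\mathbb E\tilde Y+R-\bar R$ and $F(R)\le F(\bar R)+(R-\bar R)/2$. □

### 5.2 The Construction

Let $h$ be the largest power of four not exceeding $H$. Define
$$s=\frac1{2\sqrt h},\qquad\xi=\frac\kappa{s^2}=2^{-L},\qquad\lambda=\frac s8,\qquad\Delta=\frac{\kappa\xi sL}{16},\qquad N=\frac1{4\kappa}=h2^L,$$
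and put $\beta_n=\Delta\max\{n,0\}$. The integer $L$ satisfies
$$16+\log_2\frac1{\delta H}\le L\le\frac1{4\kappa}.$$
For $n\le N$, these definitions give
$$\kappa^2/\lambda\le8\Delta,\qquad\kappa\beta_n\le\Delta/4,\qquad\beta_n\le\lambda\le1/16.\tag{9}$$

For each multiple $T$ of $s$ in $[0,1]$, we define a tree $\mathcal T_n(T)$. If $n\le0$ or $T\in\{0,1\}$, it is a leaf with loss $T$. Otherwise it is built in two stages.

- **Inner walk.** Stop at the first success or after $L$ failures. The terminal reached by $L$ failures is a decision-point, whose two alternatives lead to $\mathcal T_{n-2^L}(T-s)$ and $\mathcal T_{n-2^L}(T+s)$. Every other terminal receives a copy of $\mathcal T_{n-1}(T)$. Call the resulting tree $\mathcal U_n(T)$.

- **Outer walk.** Stop when $M=-1$, when $M=1/(2\kappa)$, or after a fixed number of steps. Terminals with $M=-1$ receive copies of $\mathcal U_n(T)$. All others are leaves with loss $T$. The resulting tree is $\mathcal T_n(T)$.

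An unstopped walk reaches $1/(2\kappa)$ before $-1$ with nominal probability $2\kappa/(1+2\kappa)$. We choose the step limit so large that the outer walk ends at $-1$ with nominal probability at least $1-2\kappa$. By induction, $\mathcal T_n(T)$ has decision depth at most $\lceil n/2^L\rceil$ for $n\ge0$.

**Proposition 9.** For $n\le N$, every strategy on $\mathcal T_n(T)$ satisfies $Y\ge F_{n,T}(R)$, where
$$F_{n,T}(x)=\beta_n\big[x(1-x)+(x-T)^2\big]+\lambda(x-T)^2.$$

**Proof.** The bracket equals $x(1-T)^2+(1-x)T^2$. It is thus affine in $x$ and lies in $[0,1]$. By (9), $F_{n,T}$ is $\frac3{16}$-Lipschitz on $[0,1]$.

When $\mathcal T_n(T)$ is a leaf, both sides of the claim vanish. For the inductive step, write $F=F_{n-1,T}$ and $\beta=\beta_{n-1}$, and put
$$F_1(x)=F(x)-\tfrac\kappa2|x-T|.$$

*The inner walk.* We show that every strategy on $\mathcal U_n(T)$ satisfies
$$Y\ge F_1(R)+4\Delta.\tag{10}$$
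Let $\chi$ be the indicator of the decision terminal, so that $\mathbb E\chi=\xi$. Suppose that the strategy selects $T+\sigma s$ there, where $\sigma=\pm1$. By the induction hypothesis,
$$\tilde Y\ge F(\tilde R)+\chi\Big[(\lambda+\beta)\big(s^2-2\sigma s(\tilde R-T)\big)-2^L\Delta\Big].$$
Put $y=\sigma(\tilde R-\bar R)-s\chi$. We have $\mathbb EF(\tilde R)=F(\bar R)+\lambda\mathbb E(y+s\chi)^2$ and $2\xi s(\lambda+\beta)\le\kappa/2$. Hence
$$\mathbb E\tilde Y\ge F_1(\bar R)+\mathbb E[\lambda y^2-2\beta s\chi y]-\kappa\beta-\Delta.$$
Also, $|\mathbb E[M\tilde R]|\ge\mathbb E[My]+\xi sL$. Proposition 8, applied to $F_1$, gives
$$Y-F_1(R)\ge\mathbb E\Big[\lambda y^2+\big(\tfrac\kappa2M-2\beta s\chi\big)y\Big]+7\Delta-\kappa\beta.$$
The inner walk has expected length at most 2, so $\mathbb EM^2\le2$. Moreover, $M\chi\ge0$. Completing the square and using (9), the expectation above is at least
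$$-\frac1{4\lambda}\Big(\frac{\kappa^2}2+4\beta^2s^2\xi\Big)=-\frac{\kappa^2}{8\lambda}-\frac{\kappa\beta^2}\lambda\ge-\frac54\Delta.$$
Since $\kappa\beta\le\Delta/4$, inequality (10) follows.

*The outer walk.* Here $\tilde R=T$ unless $M=-1$, so $|\mathbb E[M\tilde R]|=|\bar R-T|$. At terminals with $M=-1$, inequality (10) applies. At the others, $\tilde Y=0\ge F_1(T)-\beta/4$.

Let $\varsigma$ be the standard deviation of $\tilde R$. Then $\mathbb E|\tilde R-T|\le|\bar R-T|+\varsigma$. Proposition 8, applied to $F$, gives
$$Y-F(R)\ge\lambda\varsigma^2-\frac\kappa2\varsigma+4\Delta(1-2\kappa)-\frac{\kappa\beta}2\ge-\frac\Delta2+2\Delta-\frac\Delta8\ge\Delta.$$
Since $F_{n,T}\le F+\Delta$, the induction is complete. □

### 5.3 The Resulting Rates

**Proposition 10. (Main Result for Narrow Intervals)** There are absolute constants $c_1,c_2>0$ such that, for $0<\delta\le1/2$ and every integer $H$ with $1\le H\le1/\delta$,
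$$c_1\,\delta\sqrt H\,\ln\frac2{\delta H}\ \le\ \gamma(\delta,H)-1\ \le\ c_2\,\delta\sqrt H\,\ln\frac1\delta.\tag{11}$$
Moreover,
$$c_1\sqrt\delta\ \le\ \gamma(\delta,\infty)-1\ \le\ c_2\sqrt{\delta\ln(1/\delta)}.\tag{12}$$

**Proof.** For $\delta$ below an absolute constant, the upper bounds follow from Proposition 7. For the remaining $\delta$, they follow from Proposition 4 after enlarging $c_2$.

For the lower bounds, take $\mathcal T_N(1/2)$. Its decision depth is at most $h\le H$. When $T=1/2$, the bracket in Proposition 9 equals $1/4$. Hence every strategy has excess
$$Y\ge\beta_N/4=\kappa L\sqrt h/128.$$

Let $\pi_j^0$ be the nominal probability of leaf $j$, and assign the fixed costs
$$c_d=\sum_{j\in\mathcal L:\ d(j)=d}\pi_j^0(1-l_j)\ge0.$$
The nominal probabilities of the leaves selected by a strategy sum to one. Every strategy therefore has the same nominal objective value,
$$b=1-\sum\big\{\pi_j^0(1-l_j):\ \text{no decision-point precedes leaf }j\big\}\in(0,1].$$
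Thus $\overline V\ge b+\kappa L\sqrt h/128$.

Now choose the two alternatives at each decision-point with equal probability. By induction, the conditional risk of every $\mathcal T_n(T)$ equals $T$ for every $p\in\Omega$. This randomized strategy consequently has objective value $b$ in every scenario, and so $\underline V\le b$. It follows that
$$\gamma(\delta,H)\ge1+\kappa L\sqrt h/128.$$
Since $\kappa>2^{-19}\delta$, $h>H/4$, and $L\ge\ln(2/(\delta H))$, this proves the lower bound in (11). Taking $H=\lfloor1/\delta\rfloor$, and decreasing $c_1$ if necessary, gives the lower bound in (12). □

**Corollary 1.** Fix $0\le a<1$. For $0<\delta\le1/2$ and $1\le H\le\delta^{-a}$,
$$\gamma(\delta,H)=1+\Theta\big(\delta\sqrt H\ln(1/\delta)\big),$$
with constants depending only on $a$. In particular, $\gamma(\delta,1)-1$ is not $O(\delta)$.

**Proof.** In this range, $\ln(2/(\delta H))\ge(1-a)\ln(1/\delta)$. □

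## 6 Summary and Conclusions

We have bounded the minimax gap in decision trees with fixed costs and independent probability intervals. Every such tree has a single scenario in which even an informed planner must pay at least a fraction $1-1/e$ of the robust optimum. Equivalently, randomization saves at most a fraction $1/e$, and this bound is tight. For intervals of width $\delta$, the worst relative gap has order $\delta\sqrt H\ln(1/\delta)$ in the range of Corollary 1. For unrestricted depth it is $\delta^{1/2+o(1)}$.

Several questions remain. The bounds in (12) differ by a factor $\sqrt{\ln(1/\delta)}$. We expect the lower bound to give the true order, but we have not proved this. The constants for narrow intervals have not been optimized, and the extremal trees are very large, so these results describe rates and are not yet practical numerical estimates. Finally, we have treated the probabilities as uncontrollable. It would be useful to know what survives when the planner can also shift the intervals by spending a limited budget, as in the resource allocation model of Sherali et al. (2008).
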